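\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\symdiff}{\mathbin{\triangle}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\TR}{TR}
\DeclareMathOperator{\dvg}{div}
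\DeclareMathOperator{\diam}{diam}

\title{Integer Optimal Control with Fractional Perimeter Regularization for All Exponents and Rough Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antil and Manns regularize integer optimal control problems with the fractional perimeter of order $\alpha$. They prove that a trust-region algorithm has stationary limit points if $\alpha \in (0.5,1)$ and the gradient of the reduced objective is of class $C^2$, and they ask whether this regularity can be lowered.

We prove stationarity for every $\alpha \in (0,1)$, every dimension, and every finite set of control values if the gradient at the limit point is locally in $L^p$ for some $p > 1/\alpha$. For continuous gradients, we obtain the Euler--Lagrange equation. The main step shows that the level sets of the limit have locally finite classical perimeter. The threshold $1/\alpha$ is exact in dimensions $d \ge 2$: both finite perimeter and stationarity can fail for $p = 1/\alpha$.
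\end{abstract}

\section{Introduction}

Let $\Omega \subset \R^d$, $d \in \N$, be non-empty, bounded, and open. Let $W \subset \Z$ be finite and non-empty, $\eta > 0$, and $\alpha \in (0,1)$. We study the problem
\begin{gather}\label{eq:p}
\minimize_{w \in \calF}\enskip J_\alpha(w) \coloneqq F(w) + \eta R_\alpha(w), \tag{P$_\alpha$}
\end{gather}
where $\calF \coloneqq \{w \in L^1(\Omega) \,|\, w(x) \in W \text{ a.e.}\}$. Controls are extended by zero outside of $\Omega$, and their level sets are denoted by $E_a \coloneqq \{w = a\}$. The regularizer
\[ R_\alpha(w) \coloneqq (1-\alpha)\sum_{a \ne 0} |a| P_\alpha(E_a), \quad
P_\alpha(E) \coloneqq \int_{\R^d}\int_{\R^d} \frac{|\chi_E(x) - \chi_E(y)|}{|x-y|^{d+\alpha}}\dd x \dd y, \]
is built from the fractional perimeter, see \cite{crs}. We assume $P_\alpha(\Omega) < \infty$, which holds for polyhedral and for Lipschitz domains.

With the classical perimeter in place of $P_\alpha$, such problems are solved by a trust-region algorithm in \cite{lm,ms}; see \cite{bm,bmms} for later variants. Its limit points are stationary if $\nabla F(w)$ is a continuous function \cite{ms}. Antil and Manns \cite{am} introduced \eqref{eq:p} because volume integrals may be easier to discretize than surface integrals. Their convergence result \cite[Theorem 5.7]{am} needs $\alpha > 0.5$ and $\nabla F(w) \in C^2(\bar\Omega)$ at all iterates and at the limit. They raise the question of weaker regularity in \cite[Remark 2.10]{am}. We are not aware of later work that relaxes either hypothesis.

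The two hypotheses have a common cause. A set with $P_\alpha(E) < \infty$ may have a fractal boundary. A deformation of size $t$ may then change a volume of order almost $t^\alpha$, and there is no surface measure against which $\nabla F(w)$ can be integrated. Both obstacles disappear if the limit points have finite classical perimeter.

Estimates of this kind are known for a single set without a forcing term, by Cinti, Serra, and Valdinoci \cite{csv} in the stable case and by Wang, Wei, and Wu \cite{www} in the stationary case. For a single set with a forcing term in $L^p$, there is a partial regularity theory \cite{cg,dsvv}, which does not go below the scaling exponent $p = d/\alpha$. Partial regularity for partitions is studied in \cite{cm,cn,gm}. In particular, Gabard and Millot \cite[Theorem 1.3]{gm} show that unforced stationary partitions have locally finite fractional perimeter of every order less than one, and they leave the classical perimeter open. For \eqref{eq:p}, we have to treat a rough forcing term together with arbitrarily many phases, whose weights differ and one of which may vanish.

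\subsection{Contributions}
Our main result is Theorem~\ref{thm:main}. It holds for all $\alpha \in (0,1)$ and concerns the unmodified algorithm of \cite{am}. If $w$ is the final iterate or an accumulation point and $\nabla F(w) \in L^p_\loc(\Omega)$ for some $p > 1/\alpha$, then $w \in \BV_\loc(\Omega)$ and $w$ is stationary. If $\nabla F(w)$ is continuous, the Euler--Lagrange equation holds, so that the fractional problem needs no more regularity than the classical one. No additional regularity is assumed at the iterates, and $F$ need not have a second derivative.

The key ingredient is Theorem~\ref{thm:bv}, a perimeter estimate for weighted fractional partitions with a forcing term in $L^p$, $p > 1/\alpha$. The exponent does not depend on the dimension. To the best of our knowledge, the range $1/\alpha < p < d/\alpha$ is new even for two phases.

Theorem~\ref{thm:sharp} shows that both conclusions can fail for $p = 1/\alpha$ if $d \ge 2$.

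\subsection{Structure of the remainder}
Sections~\ref{sec:notation} and \ref{sec:standing} contain auxiliary results and our assumption on $F$. The perimeter estimate is proved in Section~\ref{sec:bv}. We apply it to local minimizers and to the trust-region algorithm in Section~\ref{sec:tr}. Section~\ref{sec:sharp} contains the counterexample.

\section{Notation and auxiliary results}\label{sec:notation}

We write $\lambda$ for the Lebesgue measure, $B_r(x)$ for open balls, $B_r \coloneqq B_r(0)$, and $(g,v) \coloneqq \int_\Omega gv$. The classical perimeter in $U$, the reduced boundary, and the outer normal of $E$ are $P(E;U)$, $\partial^* E$, and $\nu_E$, see \cite{maggi}. Positive constants $c$, $C$ may change from line to line. We set
\[ K(z) \coloneqq |z|^{-d-\alpha}, \qquad I(A,A') \coloneqq \int_A\int_{A'} K(x-y)\dd y\dd x. \]
For open $U \subset \R^d$, let $U_\sharp \coloneqq (\R^d\times\R^d)\setminus(U^c\times U^c)$, and let $P_\alpha(E;U)$ be the integral that defines $P_\alpha(E)$, restricted to $U_\sharp$. A \emph{configuration} is a measurable function $w : \R^d \to W \cup\{0\}$. Its energy in $U$ is
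\[ \calE(w;U) \coloneqq \sum_{a \ne 0}|a|P_\alpha(E_a;U) = \iint_{U_\sharp}\kappa(w(x),w(y))K(x-y)\dd x\dd y, \]
where $\kappa(a,a) \coloneqq 0$ and $\kappa(a,b) \coloneqq |a|+|b| \ge 1$ for $a \ne b$. Thus $R_\alpha = (1-\alpha)\calE(\cdot\,;\R^d)$.

We use two standard facts. If $E \symdiff E' \subset U$, a comparison of the integrands gives
\begin{multline}\label{eq:submod}
P_\alpha(E\cup E';U) + P_\alpha(E\cap E';U) + 4I(E\setminus E',E'\setminus E) \\ = P_\alpha(E;U) + P_\alpha(E';U).
\end{multline}
If $\lambda(A) < \infty$, then \cite[Lemma 6.1]{dpv} gives
\begin{gather}\label{eq:iso}
I(A,A^c) \ge c\,\lambda(A)^{1-\alpha/d}.
\end{gather}

\subsection{Modes of convergence}
We equip $\calF$ with the metric of $L^1(\Omega)$. In the terminology of \cite{am}, a sequence $w^n \to w$ in $\calF$ converges \emph{pseudo-weakly-$^*$} if $\sup_n R_\alpha(w^n) < \infty$ and \emph{strictly} if $R_\alpha(w^n) \to R_\alpha(w) < \infty$. The energy is lower semicontinuous under a.e.\ convergence by Fatou's lemma. Configurations with uniformly bounded energy in a ball $B$ are relatively compact in $L^1(B)$ by \cite[Theorem 7.1]{dpv}. In particular, the sublevel sets of $R_\alpha$ are compact in $\calF$.

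\subsection{Local variations}
Let $\phi \in C_c^\infty(U;\R^d)$. For small $|t|$, the map $f_t \coloneqq \mathrm{id} + t\phi$ is a diffeomorphism with $f_t(U) = U$. The configuration $f_t^\# w \coloneqq w\circ f_t^{-1}$ has the level sets $f_t(E_a)$. We define
\begin{align*}
L_\alpha(E,\phi) &\coloneqq \int_E\int_{E^c} C_\phi(x,y)K(x-y)\dd x\dd y,\\
C_\phi(x,y) &\coloneqq \dvg\phi(x) + \dvg\phi(y) - (d+\alpha)\frac{(x-y)\cdot(\phi(x)-\phi(y))}{|x-y|^2}.
\end{align*}
The following is a localized form of \cite[Proposition 2.7]{am}.

\begin{lemma}\label{lem:var}
Let $P_\alpha(E;U) < \infty$. Then $|L_\alpha(E,\phi)| \le CP_\alpha(E;U)$ and
\[ |P_\alpha(f_t(E);U) - P_\alpha(E;U) - 2tL_\alpha(E,\phi)| \le Ct^2P_\alpha(E;U) \]
for $|t| \le t_0$, where $C$ and $t_0$ depend only on $d$, $\alpha$, and a bound on $\|D\phi\|_{L^\infty}$.
\end{lemma}
\begin{proof}
After a change of variables, $P_\alpha(f_t(E);U)$ is the integral that defines $P_\alpha(E;U)$ with the additional factor
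\[ \frac{|x-y|^{d+\alpha}}{|f_t(x)-f_t(y)|^{d+\alpha}}\det Df_t(x)\det Df_t(y) = 1 + tC_\phi(x,y) + O(t^2). \]
The expansion is uniform in $x \ne y$, and $C_\phi$ is bounded, because $\phi$ is Lipschitz. Moreover, $C_\phi = 0$ outside of $U_\sharp$.
\end{proof}

\begin{lemma}[Proposition 17.8 and Lemma 17.9 in \cite{maggi}]\label{lem:maggi}
Let $E$ have locally finite perimeter in $\Omega$ and let $\phi \in C_c^\infty(\Omega;\R^d)$. Then $\lambda(f_t(E)\symdiff E) = O(|t|)$, and every $g \in C(\Omega)$ satisfies
\[ (g,\chi_{f_t(E)} - \chi_E) = t\int_{\Omega\cap\partial^*E} g\,\phi\cdot\nu_E\dd\Ha^{d-1} + o(t). \]
\end{lemma}
The cited statements apply after cutting off $E$ and $g$ outside of a neighborhood of the support of $\phi$.

\section{Standing assumption and existence of solutions}\label{sec:standing}

\begin{assumption}\label{ass}
There are a continuous map $\nabla F : \calF \to L^1(\Omega)$ and a non-decreasing function $\omega : [0,\infty)\to[0,\infty)$ with $\omega(s) \to 0$ for $s \searrow 0$ such that $F : \calF \to \R$ satisfies
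\[ |F(v) - F(w) - (\nabla F(w),v-w)| \le \omega(\|v-w\|_{L^1})\|v-w\|_{L^1} \quad\text{for all } v,w\in\calF. \]
\end{assumption}

In \cite[Assumption 3.1]{am}, $F$ is twice continuously differentiable on $L^2(\Omega)$ with $|\nabla^2F(\xi)(u,v)| \le C\|u\|_{L^1}\|v\|_{L^1}$. This implies Assumption~\ref{ass} with $\omega(s) = Cs/2$.

Because $\calF$ is bounded in $L^\infty(\Omega)$, the map $(g,v)\mapsto\int_\Omega gv$ is continuous on $L^1(\Omega)\times\calF$. Assumption~\ref{ass} therefore makes $F$ continuous and bounded on $\calF$, and \eqref{eq:p} has a solution by the direct method.

\section{Finite perimeter of almost minimizers}\label{sec:bv}

In this section, constants depend only on $d$, $\alpha$, and $W$ unless we say otherwise.

\begin{definition}
Let $B$ be a ball and let $w$ be a configuration that is $W$-valued in $B$. A \emph{competitor} is a configuration that is $W$-valued in $B$ and equals $w$ outside of $B$. For $0 \le h \in L^1(B)$, we call $w$ an \emph{$h$-minimizer in $B$} if all competitors $v$ satisfy
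\[ \calE(w;B) \le \calE(v;B) + \int_{\{v\ne w\}}h \dd x. \]
An \emph{entire minimizer} is a $0$-minimizer in every ball.
\end{definition}

\begin{theorem}\label{thm:bv}
Let $p > 1/\alpha$ and $h \in L^p(B_{2\varrho}(x_0))$. Let $w$ be an $h$-minimizer in $B_{2\varrho}(x_0)$. Then
\[ \sum_{a\in W}P(E_a;B_\varrho(x_0)) \le C(d,\alpha,W,p,\varrho,\|h\|_{L^p}) < \infty. \]
\end{theorem}

The proof compares difference quotients at consecutive dyadic scales. For $z \in \R^d$, we define the set of \emph{double crossings}
\[ D_z(E) \coloneqq \{x \,|\, \chi_E(x-z) = \chi_E(x+z) \ne \chi_E(x)\}. \]
It is exactly the defect in the triangle inequality:
\begin{multline}\label{eq:doubling}
|\chi_E(x+z)-\chi_E(x)| + |\chi_E(x)-\chi_E(x-z)| \\ = |\chi_E(x+z)-\chi_E(x-z)| + 2\chi_{D_z(E)}(x).
\end{multline}
We first show that double crossings are rare if $h$ is a small constant. The general case then follows from a penalization that is adapted to each scale.

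Competitors that are constant in $B$ show that $h$-minimizers have finite energy. Hence they are also $h$-minimizers in all smaller balls. For a constant $h = \Lambda$, the same comparison gives
\begin{gather}\label{eq:energy}
\calE(w;B_r(x)) \le C(r^{d-\alpha} + \Lambda r^d) \quad\text{if } B_r(x) \subset B.
\end{gather}
Moreover, $w_{x,r} \coloneqq w(x + r\,\cdot)$ is then a $\Lambda r^\alpha$-minimizer in $(B-x)/r$.

\subsection{Non-infiltration and compactness}
We call $Y \subset W$ \emph{simple} if it is a singleton or if $Y = \{a,b,0\}\cap W$ for some $a,b\in W$. The next lemma adapts the density and infiltration estimates of \cite{crs,cm}. For general weights, one cannot expect to exclude a single phase, see \cite{gm}. As in the local case \cite{leonardi}, we exclude all phases outside of $Y$ at once.

\begin{lemma}\label{lem:infil}
There is $\delta_0 > 0$ with the following property. If $Y$ is simple, $w$ is a $1$-minimizer in $B_1$, and $\lambda(\{w\notin Y\}\cap B_1) \le \delta_0$, then $w \in Y$ a.e.\ in $B_{1/2}$.
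\end{lemma}
\begin{proof}
There is a probability vector $(\mu_a)_{a\in Y}$ such that
\begin{gather}\label{eq:mu}
\sum_{a\in Y}\mu_a\kappa(a,b) \le \kappa(e,b) - 1 \quad\text{for all } b \in Y,\ e \in W\setminus Y.
\end{gather}
This is clear for a singleton. If $0 \in Y$, take $\mu_0 = 1$. Otherwise $Y = \{a_1,a_2\}$ and $0\notin W$, and we take $\mu_{a_1} = |a_2|/(|a_1|+|a_2|)$. In the last two cases, the left hand side of \eqref{eq:mu} equals $|b|$, and $e \ne 0$.

Let $G \coloneqq \{w\notin Y\}$, $A_r \coloneqq G\cap B_r$, and $m(r) \coloneqq \lambda(A_r)$ for $r \le 1$. For each $a \in Y$, we replace $w$ by $a$ on $A_r$, and we average the resulting minimality inequalities with the weights $\mu_a$. The energy on $A_r\times A_r$ does not increase, so \eqref{eq:mu} yields
\[ 0 \le -2I(A_r,G^c) + CI(A_r,G\setminus B_r) + m(r). \]
Together with \eqref{eq:iso}, this gives $c\,m(r)^{1-\alpha/d} \le CI(A_r,B_r^c) + m(r)$. For small $\delta_0$, the last term can be absorbed, and we obtain
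\[ m(r)^{1-\alpha/d} \le C\int_{A_r}(r-|x|)^{-\alpha}\dd x. \]
Let $r_k \coloneqq \frac12 + 2^{-k-1}$. Integration over $r\in(r_{k+1},r_k)$ shows $m(r_{k+1}) \le (C2^km(r_k))^{d/(d-\alpha)}$. Since the exponent exceeds one, $m(r_k)\to0$ if $m(r_0) \le \delta_0$ is small enough.
\end{proof}

Let $T_r(w)$ be the set of all $x$ for which at least three of the sets $E_a\cap B_r(x)$, $a\ne0$, have positive measure. The closed set $T(w) \coloneqq \bigcap_{r>0}T_r(w)$ is the set of \emph{triple points}. Note that the value zero is not counted.

\begin{lemma}\label{lem:compact}
Let $w^k$ be $\Lambda_k$-minimizers in $B_{R_k}$, where $\Lambda_k\to0$ and $R_k\to\infty$. Along a subsequence, $w^k$ converges a.e.\ to an entire minimizer $w$, and $\calE(w^k;B)\to\calE(w;B)$ for every ball $B$. If $y\notin T(w)$, there is $\rho>0$ such that $y\notin T_\rho(w^k)$ for all large $k$ in this subsequence.
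\end{lemma}
\begin{proof}
An a.e.\ convergent subsequence exists by \eqref{eq:energy}. Let $v$ be a competitor for $w$ in $B$. Let $v^k$ equal $v$ in $B$ and $w^k$ outside of $B$. Since $I(B,B^c)<\infty$, dominated convergence gives $\calE(v^k;B)\to\calE(v;B)$. Hence
\[ \calE(w;B) \le \liminf_{k\to\infty}\calE(w^k;B) \le \limsup_{k\to\infty}\calE(w^k;B) \le \calE(v;B). \]
This shows minimality, and the choice $v=w$ shows convergence of the energies. If $y\notin T(w)$, the values of $w$ in some ball $B_{2\rho}(y)$ lie a.e.\ in a simple set. For large $k$, Lemma~\ref{lem:infil} applies to $(w^k)_{y,2\rho}$.
\end{proof}

\subsection{Triple points}
We use the Caffarelli--Silvestre extension \cite{cs}. Let $u : \R^d\to\R^M$ be bounded, and suppose that $[u]_B^2 \coloneqq \iint_{B_\sharp}|u(x)-u(y)|^2K(x-y)\dd x\dd y$ is finite for all balls $B$. For $s>0$, let $u^e(\cdot,s)$ be the convolution of $u$ with the probability density proportional to $s^\alpha(|\cdot|^2+s^2)^{-(d+\alpha)/2}$. Let $B_r^+(x)$ be the upper half of the ball in $\R^{d+1}$ with center $(x,0)$ and radius $r$, and let
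\[ \Theta(u,x,r) \coloneqq r^{\alpha-d}\int_{B_r^+(x)}s^{1-\alpha}|\nabla u^e(y,s)|^2\dd y\dd s. \]
We need Lemma 2.9 and the monotonicity formula from Section 2 of \cite{mps}. They give the following two statements.
\begin{itemize}
\item[(E1)] $\Theta(u,x,r) \le Cr^{\alpha-d}[u]^2_{B_{2r}(x)}$.
\item[(E2)] Suppose that, for every ball $B$, the derivative of $t \mapsto [u\circ X_t]_B^2$ vanishes at $t = 0$ whenever $X_t$ is the flow of a field in $C_c^1(B;\R^d)$. Then $\Theta(u,x,\cdot)$ is non-decreasing. If it is constant, then $u(x+\cdot)$ is positively homogeneous of degree zero.
\end{itemize}
For an entire minimizer $w$, we choose $u \coloneqq (|a|^{1/2}\chi_{E_a})_{a\in W}$, so that $[u]_B^2 = \calE(w;B)$. The derivative in (E2) exists by the change of variables from Lemma~\ref{lem:var} and dominated convergence, and it vanishes by minimality. We write $\Theta(w,x,r)$ for $\Theta(u,x,r)$ and $\Theta(w,x)$ for its limit as $r\searrow0$.

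The next proof is the dimension reduction of Federer and Almgren, in the form given in \cite[Chapter 3]{simon}; see \cite{cm,gm} for nonlocal partitions.

\begin{lemma}\label{lem:dim}
Let $w$ be an entire minimizer. Then $T(w)=\emptyset$ if $d=1$, and $\Ha^{d-3/2}(T(w))=0$ if $d\ge2$.
\end{lemma}
\begin{proof}
\textbf{Step 1: Continuity.} Let entire minimizers $v^k$ converge to $v$ as in Lemma~\ref{lem:compact}, with associated maps $u^k$ and $u$. The functions $(u^k(x)-u^k(y))K(x-y)^{1/2}$ converge a.e., and their norms in $L^2(B_\sharp)$ converge to the norm of the limit. Hence $[u^k-u]_B\to0$. By (E1) for $u^k-u$, we get $\Theta(v^k,y_k,r)\to\Theta(v,y,r)$ whenever $y_k\to y$. Monotonicity then gives $\Theta(v,y)\ge\limsup_k\Theta(v^k,y_k)$.

\textbf{Step 2: Blow-ups.} Let $x\in T(w)$ and $r_k\searrow0$. By Lemma~\ref{lem:compact}, a subsequence of $w_{x,r_k}$ converges to an entire minimizer $v$ with $0\in T(v)$. By Step 1, $\Theta(v,0,\cdot)\equiv\Theta(w,x)$, so $v$ is homogeneous. Let $\Sigma$ be the linear space of all $y$ such that $v$ is invariant under the translations along $\R y$. A homogeneous function of one variable takes at most two values, whereas $v$ takes at least three. Thus $d\ge2$ and $\dim\Sigma\le d-2$.

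Suppose that $\Theta(v,y)\ge\Theta(w,x)$. Inclusion of half balls gives $\Theta(v,y,r)\le(1+|y|/r)^{d-\alpha}\Theta(w,x)$. Letting $r\to\infty$, we see that the monotone function $\Theta(v,y,\cdot)$ is constant. So $v$ is invariant under the dilations about $y$ and about $0$. Their compositions generate the translations along $\R y$, and hence $y\in\Sigma$.

\textbf{Step 3: Covering.} Let $\delta\in(0,1)$ and $x\in T(w)$. We claim that there is $k=k(x)\in\N$ such that, for all $r\le1/k$, the set
\[ \{y\in\overline{B_r(x)} \,|\, \Theta(w,y)\ge\Theta(w,x)-1/k\} \]
lies within distance $\delta r$ of an affine plane of dimension $d-2$. Otherwise, there are radii $r_k\le1/k$ for which no plane works. Choose $v$ and $\Sigma$ as in Step 2. Then there are $y_k\in\overline{B_1}$ at distance at least $\delta$ from $\Sigma$ with $\Theta(w_{x,r_k},y_k)\ge\Theta(w,x)-1/k$. By Steps 1 and 2, their accumulation points lie in $\Sigma$, which is a contradiction.

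The set $T(w)$ is the countable union of the sets
\[ T^{k,l} \coloneqq \{x\in T(w) \,|\, k(x)=k,\ l\le k\Theta(w,x)<l+1\}. \]
By the claim, each subset of $T^{k,l}$ of diameter at most $r\le1/k$ splits into at most $C\delta^{2-d}$ subsets of diameter at most $\delta r$. We fix $\delta$ such that $C\delta^{2-d}\delta^{d-3/2}\le\frac12$. Iterating the splitting gives $\Ha^{d-3/2}(T^{k,l})=0$.
\end{proof}

\begin{lemma}\label{lem:triple}
There is an integer $k_0\ge5$ such that every $k_0^{-1}$-minimizer $w$ in $B_{k_0}$ satisfies $\lambda(T_r(w)\cap B_1)\le Cr^{3/2}$ for all $r>0$.
\end{lemma}
\begin{proof}
Call a finite, possibly empty, family of balls $B_{r_j}(x_j)$ \emph{good} if $|x_j|\le1$, $r_j\le\frac12$, and $\sum_jr_j^{d-3/2}\le1$. We claim that there is $k_0\ge5$ such that, for every $k_0^{-1}$-minimizer $w$ in $B_{k_0}$, some good family covers $T_{1/k_0}(w)\cap B_1$.

If not, choose a counterexample $w^k$ for every $k\ge5$ and a limit $w$ as in Lemma~\ref{lem:compact}. By Lemma~\ref{lem:dim}, a good family covers the compact set $T(w)\cap\overline{B_1}$. There are $y_k\in T_{1/k}(w^k)\cap B_1$ outside of these balls, and a subsequence converges to some $y\notin T(w)$. This contradicts the last assertion of Lemma~\ref{lem:compact}.

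Let $\beta(r)$ be the supremum of $r^{-3/2}\lambda(T_r(w)\cap B_1)$ over all $k_0^{-1}$-minimizers in $B_{k_0}$. This class is invariant under the rescalings $w\mapsto w_{x_j,r_j}$. For $r\le1/k_0$, the claim therefore gives
\[ \lambda(T_r(w)\cap B_1) \le \sum_jr_j^d(r/r_j)^{3/2}\beta(r/r_j) \le r^{3/2}\sup_{s\ge2r}\beta(s). \]
The bound $\beta(r)\le k_0^{3/2}\lambda(B_1)$ is trivial for $r\ge1/k_0$. By induction over dyadic intervals, it holds for all $r>0$.
\end{proof}

\subsection{Double crossings}
The estimate \eqref{eq:csv} below compares a configuration with a localized translate of itself. This device is taken from \cite{csv}.

\begin{lemma}\label{lem:two}
There is $\tau_1\in(0,\frac14)$ with the following property. If $0<\tau=|z|\le\tau_1$ and $w$ is a $\tau^2$-minimizer in $B_4$ with $0\notin T_4(w)$, then
\begin{gather}\label{eq:crossing}
\lambda(D_z(E_a)\cap B_1)\le C\tau^{1+\alpha/2} \quad\text{for all } a\ne0.
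\end{gather}
\end{lemma}
\begin{proof}
We may assume $\lambda(E_a\cap B_4)>0$. Apart from $a$ and possibly $0$, at most one value $b$ is attained on a subset of $B_4$ of positive measure. We order these values by $b\prec0\prec a$.

Fix $\varphi\in C_c^\infty(B_4)$ with $\varphi=1$ on $B_2$. Let $\phi \coloneqq \varphi z/\tau$ and $w' \coloneqq f_\tau^\#w$, and mark the level sets of $w'$ with a prime. Let $v^+$ and $v^-$ be the pointwise maximum and minimum of $w$ and $w'$ for this order in $B_4$, and let them equal $w$ elsewhere. Both are competitors. Their level sets for $a$ are $E_a\cup E_a'$ and $E_a\cap E_a'$, and those for $b$ are $E_b\cap E_b'$ and $E_b\cup E_b'$. The level sets for all other non-zero values are unchanged.

We use \eqref{eq:submod}, then minimality against $v^\pm$ and $f_{-\tau}^\#w$, and finally Lemma~\ref{lem:var} and \eqref{eq:energy}. With all energies taken in $B_4$, this gives
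\begin{gather}\label{eq:csv}
\begin{aligned}
4I(E_a\setminus E_a',E_a'\setminus E_a) &\le \calE(w)+\calE(w')-\calE(v^+)-\calE(v^-)\\
&\le \calE(f_\tau^\#w)+\calE(f_{-\tau}^\#w)-2\calE(w)+C\tau^2 \le C\tau^2.
\end{aligned}
\end{gather}
The sets $E_a'$ and $E_a+z$ coincide in $B_{3/2}$. Let $D$ be the intersection of $D_z(E_a)\cap B_1$ with either $E_a$ or $E_a^c$. Then one of the sets $D$ and $D+z$ lies in $E_a\setminus E_a'$, and the other lies in $E_a'\setminus E_a$. We cover $B_1$ by at most $C\tau^{-d}$ disjoint cubes $Q$ of side length $\tau$. By \eqref{eq:csv} and the Cauchy--Schwarz inequality,
\[ C\tau^2 \ge \sum_QI(D\cap Q,(D\cap Q)+z) \ge c\tau^{-d-\alpha}\sum_Q\lambda(D\cap Q)^2 \ge c\tau^{-\alpha}\lambda(D)^2. \qedhere \]
\end{proof}

\begin{proposition}\label{prp:crossing}
Let $0<\tau=|z|\le\tau_0 \coloneqq \min\{\tau_1,k_0^{-1/2}\}$. Then \eqref{eq:crossing} holds for every $\tau^2$-minimizer $w$ in $B_{k_0}$.
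\end{proposition}
\begin{proof}
Let $s$ range over the numbers $2^{-i}$ in $[\tau/\tau_1,1]$, and let $s_*<2\tau/\tau_1$ be the smallest one. The ball $B_1$ is covered by $T_{4s_*}(w)$ and the sets
\[ A_1 \coloneqq B_1\setminus T_4(w), \qquad A_s \coloneqq (B_1\cap T_{8s}(w))\setminus T_{4s}(w) \quad\text{for } s<1. \]
Let $\{x_j\}_j$ be a maximal $s$-separated subset of $A_s$. It has at most $Cs^{3/2-d}$ elements. This is clear for $s=1$. For $s<1$, it follows from Lemma~\ref{lem:triple}, because the disjoint sets $B_{s/2}(x_j)\cap B_1$ lie in $T_{9s}(w)$ and have measure at least $cs^d$.

Each $w_{x_j,s}$ is a $(\tau/s)^2$-minimizer in $B_4$, and Lemma~\ref{lem:two} applies to it with the vector $z/s$. Since the balls $B_s(x_j)$ cover $A_s$, we obtain
\[ \lambda(D_z(E_a)\cap B_1) \le C\tau^{3/2} + C\sum_ss^{3/2}(\tau/s)^{1+\alpha/2}. \]
The claim follows because $\alpha<1$ and $\sum_ss^{(1-\alpha)/2}\le C$.
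\end{proof}

\subsection{Proof of the perimeter estimate}

\begin{proof}[Proof of Theorem~\ref{thm:bv}]
We may assume $p<\infty$ and $x_0=0$. Let $B \coloneqq B_{2\varrho}$. Constants may now also depend on $p$, $\varrho$, and $\|h\|_{L^p}$.

\textbf{Step 1: Penalization.} We use a penalized problem of the kind known from the construction of variational curvatures \cite{bgt}. For $\Lambda>0$, let $w^\Lambda$ minimize $\calE(v;B)+\Lambda\lambda(\{v\ne w\})$ among all competitors $v$. It exists by the direct method, and it is a $\Lambda$-minimizer in $B$ by the triangle inequality. With $m \coloneqq \lambda(\{w^\Lambda\ne w\})$, the minimality properties of $w^\Lambda$ and $w$ give
\[ \Lambda m \le \calE(w;B)-\calE(w^\Lambda;B) \le \|h\|_{L^p}m^{1-1/p}. \]
Hence $m\le(\|h\|_{L^p}/\Lambda)^p$.

\textbf{Step 2: Scales.} Since $\alpha p>1$, there is $\theta\in(0,1)$ with $\varepsilon \coloneqq p((1-\theta)\alpha-2\theta)-1>0$. We set
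\[ t_k \coloneqq 2^{-k},\quad r_k \coloneqq t_k^{1-\theta},\quad \Lambda_k \coloneqq r_k^{-\alpha}\Big(\frac{t_k}{2r_k}\Big)^2,\quad \varrho_k \coloneqq \varrho+7\sum_{j>k}r_j. \]
By Step 1, $m_k \coloneqq \lambda(\{w^{\Lambda_k}\ne w\})\le Ct_k^{1+\varepsilon}$. We define
\[ V_k \coloneqq \sup_{t_k/2<|z|\le t_k}\frac1{|z|}\sum_{a\ne0}\int_{B_{\varrho_k}}|\chi_{E_a}(x+z)-\chi_{E_a}(x)|\dd x \le \frac{C}{t_k}. \]
We now fix $k$ and write $t=t_k$, $r=r_k$, $v=w^{\Lambda_k}$, and $U=B_{\varrho_k+r}$. We assume that $k$ is so large that $t/r\le\tau_0$, $\lambda(B_{2t})\le\delta_0r^d/2$, and $\varrho_{k-1}+k_0r\le2\varrho$.

Let $t/2<|z|\le t$. The ball $U$ contains $B_{\varrho_k}$ and $B_{\varrho_k}+z$, and $U-z\subset B_{\varrho_{k-1}}$. Integrating \eqref{eq:doubling} over $U$ therefore gives
\begin{gather}\label{eq:rec}
V_k \le V_{k-1}+\frac2t\sup_{t/2<|z|\le t}\sum_{a\ne0}\lambda(D_z(E_a)\cap U).
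\end{gather}

\textbf{Step 3: Double crossings.} Let $\{x_j\}_j$ be a maximal $r$-separated subset of $U$. Call $j$ \emph{active} if $v$ is not a.e.\ constant in $B_{2r}(x_j)$, and let $N$ be the number of active indices. For inactive $j$, the set $D_z(\{v=a\})\cap B_r(x_j)$ is a null set. By the choice of $\Lambda_k$, every $v_{x_j,r}$ is a $(|z|/r)^2$-minimizer in $B_{k_0}$. Moreover, $D_z(E_a)$ and $D_z(\{v=a\})$ differ by a set of measure at most $3m_k$. Proposition~\ref{prp:crossing} yields
\begin{gather}\label{eq:D}
\lambda(D_z(E_a)\cap U) \le 3m_k+CNr^d(t/r)^{1+\alpha/2}.
\end{gather}

\textbf{Step 4: Counting active indices.} Let $j$ be active and $x\in B_{r/2}(x_j)$. The configuration $v_{x_j,4r}$ is a $1$-minimizer in $B_1$. By Lemma~\ref{lem:infil} with $Y=\{v(x)\}$, $v$ differs from $v(x)$ on a subset of $B_{4r}(x_j)$ of measure at least $\delta_0r^d$. Hence the set of $y$ with $2t\le|y|\le5r$ and $v(x+y)\ne v(x)$ has measure at least $\delta_0r^d/2$. Integrating over the disjoint balls $B_{r/2}(x_j)$, we get
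\[ cNr^{2d} \le \int_{2t\le|y|\le5r}\Big(\lambda(\{x\in B_{\varrho_k+2r} \,|\, w(x+y)\ne w(x)\})+2m_k\Big)\dd y. \]
Each such $y$ is the sum of $\lceil|y|/(2t)\rceil$ equal vectors whose length lies in $(t,2t]$. Since $\varrho_k+7r=\varrho_{k-1}$, the triangle inequality bounds the measure in the integrand by $|y|V_{k-1}$. Thus
\begin{gather}\label{eq:N}
Nr^d\le C(rV_{k-1}+m_k).
\end{gather}

\textbf{Step 5: Conclusion.} Combining \eqref{eq:rec}, \eqref{eq:D}, and \eqref{eq:N}, we obtain
\[ V_k \le (1+Ct_k^{\theta\alpha/2})V_{k-1}+Ct_k^\varepsilon \]
for all $k$ beyond an index that depends only on the data. Both error sequences are summable, so $\sup_kV_k\le C$. The characterization of $\BV$ by difference quotients gives $P(E_a;B_\varrho)\le C$ for $a\ne0$. The bound for $a=0$ follows from $\chi_{E_0}=1-\sum_{a\ne0}\chi_{E_a}$.
\end{proof}

\section{Local minimizers and trust-region algorithm}\label{sec:tr}

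Throughout this section, $\alpha\in(0,1)$ is arbitrary and Assumption~\ref{ass} holds.

\subsection{Local minimizers and stationary points}

\begin{definition}
Let $w\in\calF$ satisfy $R_\alpha(w)<\infty$.
\begin{itemize}
\item We call $w$ \emph{critical} if for every $\varepsilon>0$ there is $r>0$ such that $J_\alpha(v)\ge J_\alpha(w)-\varepsilon\|v-w\|_{L^1}$ for all $v\in\calF$ with $\|v-w\|_{L^1}\le r$.
\item We call $w$ \emph{stationary} if every $\phi\in C_c^\infty(\Omega;\R^d)$ satisfies
\[ \liminf_{t\to0}\frac{J_\alpha(f_t^\#w)-J_\alpha(w)}{|t|}\ge0. \]
\end{itemize}
\end{definition}

Criticality says that the metric slope of $J_\alpha$ vanishes, and every local minimizer is critical. If $t\mapsto J_\alpha(f_t^\#w)$ is differentiable at zero, as it is under the hypotheses of \cite{am}, then stationarity means that the derivative vanishes. This is the notion used in \cite{am,ms}.

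\begin{proposition}\label{prp:stat}
Let $w$ be critical and let $g \coloneqq \nabla F(w)\in L^p_\loc(\Omega)$ for some $p>1/\alpha$.
\begin{enumerate}
\item The level sets of $w$ have locally finite perimeter in $\Omega$, and $w$ is stationary.
\item If $g\in C(\Omega)$, then every $\phi\in C_c^\infty(\Omega;\R^d)$ satisfies
\begin{gather}\label{eq:el}
\sum_{a\ne0}\Big(a\int_{\Omega\cap\partial^*E_a}g\,\phi\cdot\nu_{E_a}\dd\Ha^{d-1}+2\eta(1-\alpha)|a|L_\alpha(E_a,\phi)\Big)=0.
\end{gather}
\item If $g\in L^p(\Omega)$, $\Omega$ is convex, and $0\in W$, then $w\in\BV(\R^d)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By criticality and Assumption~\ref{ass}, there is $r>0$ such that
\begin{gather}\label{eq:almost}
\eta R_\alpha(w)\le\eta R_\alpha(v)+\int_\Omega(|g|+2)|v-w|\dd x
\end{gather}
for all $v\in\calF$ with $\|v-w\|_{L^1}\le r$. Let $h \coloneqq \diam(W)(|g|+2)/(\eta(1-\alpha))$. Then $w$ is an $h$-minimizer in every ball $B\Subset\Omega$ with $\diam(W)\lambda(B)\le r$. Theorem~\ref{thm:bv} shows that the level sets have locally finite perimeter. By Lemma~\ref{lem:maggi}, $\|f_t^\#w-w\|_{L^1}=O(|t|)$, so criticality implies stationarity.

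The same bound and Assumption~\ref{ass} give $F(f_t^\#w)-F(w)=(g,f_t^\#w-w)+o(t)$. If $g$ is continuous, Lemmas~\ref{lem:var} and \ref{lem:maggi} show that $t\mapsto J_\alpha(f_t^\#w)$ is differentiable at zero and that the derivative is the left hand side of \eqref{eq:el}. It vanishes by stationarity.

For the last claim, let $B$ be any ball in $\R^d$ with $\diam(W)\lambda(B)\le r$. Since $0\in W$, $w$ is $W$-valued in $B$. If $v$ is a competitor, then $v\chi_\Omega\in\calF$. Intersecting a set of finite measure with a convex set does not increase $P_\alpha$, see \cite[Lemma B.1]{ffmmm}. Hence $R_\alpha(v\chi_\Omega)\le R_\alpha(v)$. By \eqref{eq:almost}, $w$ is an $h\chi_\Omega$-minimizer in $B$. We cover $\bar\Omega$ by finitely many small balls and apply Theorem~\ref{thm:bv}.
\end{proof}

\begin{remark}
For $g\in C^1(\Omega)$, the boundary integral in \eqref{eq:el} equals $\int_{E_a}\dvg(g\phi)\dd x$. Then \eqref{eq:el} is the condition from \cite[Definition 5.1]{am}. That formula is printed with the coefficient $a$ in front of $L_\alpha$, whereas differentiating $J_\alpha$ gives $2\eta(1-\alpha)|a|$.
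\end{remark}

\subsection{Trust-region subproblems and algorithm}
Let $w\in\calF$ with $R_\alpha(w)<\infty$ and let $\Delta>0$. The subproblem $\TR(w,\Delta)$ is
\[ \minimize_{v\in\calF,\ \|v-w\|_{L^1}\le\Delta}\enskip \Psi_w(v) \coloneqq (\nabla F(w),v-w)+\eta R_\alpha(v)-\eta R_\alpha(w). \]
It has a solution by the direct method. The \emph{predicted reduction} $\pred(w,\Delta)$ is the negative of its optimal value. It is non-negative and non-decreasing in $\Delta$.

\begin{algo}[Algorithm 1 in \cite{am}]\label{alg}
Choose $w^0\in\calF$ with $R_\alpha(w^0)<\infty$, $\Delta_0>0$, and $\sigma\in(0,1)$. Set $\Delta_k \coloneqq 2^{-k}\Delta_0$. Given $w^n$, run the following inner loop for $k=0,1,\ldots$
\begin{enumerate}
\item Compute a solution $\tilde w$ of $\TR(w^n,\Delta_k)$.
\item If $\pred(w^n,\Delta_k)=0$, terminate the algorithm.
\item If $J_\alpha(w^n)-J_\alpha(\tilde w)\ge\sigma\pred(w^n,\Delta_k)$, accept $w^{n+1} \coloneqq \tilde w$ and leave the inner loop. Otherwise, reject $\tilde w$.
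\end{enumerate}
\end{algo}

\subsection{Asymptotics of the trust-region algorithm}
The analysis in \cite{am,ms} produces descent steps from local variations of the iterates. We instead bound the predicted reduction for all radii at once and use local variations only at the limit. Let $\delta_n \coloneqq J_\alpha(w^n)-J_\alpha(w^{n+1})$ if a step is accepted at $w^n$, and let $\delta_n \coloneqq 0$ otherwise.

\begin{proposition}\label{prp:inner}
For every iterate $w^n$ and every $k\ge0$,
\[ \pred(w^n,\Delta_k)\le\frac{\omega(\Delta_k)\Delta_k}{1-\sigma}+\frac{\delta_n}{\sigma}. \]
\end{proposition}
\begin{proof}
If the trial point $\tilde w$ for the radius $\Delta_k$ is rejected, Assumption~\ref{ass} gives
\[ \pred(w^n,\Delta_k)-\omega(\Delta_k)\Delta_k\le J_\alpha(w^n)-J_\alpha(\tilde w)<\sigma\pred(w^n,\Delta_k), \]
and the claim follows. Otherwise, the inner loop ends at an index $l\le k$, and then $\pred(w^n,\Delta_k)\le\pred(w^n,\Delta_l)\le\delta_n/\sigma$.
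\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and let Assumption~\ref{ass} hold. The iterates of Algorithm~\ref{alg} are feasible, their objective values decrease, and exactly one of the following outcomes occurs.
\begin{enumerate}
\item The algorithm terminates at an iterate $w$ that solves $\TR(w,\Delta)$ for some $\Delta>0$.
\item The inner loop does not terminate at some iterate $w$.
\item The sequence $(w^n)_n$ is infinite and has a pseudo-weak-$^*$ accumulation point. Every accumulation point $w$ is feasible and strict. If the accepted radii have a limit inferior $\underline\Delta>0$ along a subsequence that converges to $w$, then $w$ solves $\TR(w,\Delta)$ for all $\Delta<\underline\Delta$.
\end{enumerate}
In each case, $w$ is critical. More precisely,
\begin{gather}\label{eq:critical}
J_\alpha(v)\ge J_\alpha(w)-\frac{3}{1-\sigma}\,\omega(2\|v-w\|_{L^1})\|v-w\|_{L^1}
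\end{gather}
for all $v\in\calF$ with $\|v-w\|_{L^1}<\Delta_0$.

If $\nabla F(w)\in L^p_\loc(\Omega)$ for some $p>1/\alpha$, then $w\in\BV_\loc(\Omega)$ and $w$ is stationary. If $\nabla F(w)\in C(\Omega)$, then $w$ also satisfies the Euler--Lagrange equation \eqref{eq:el}.
\end{theorem}
\begin{proof}
Feasibility, descent, and the distinction of the three cases follow from the construction. Since $F$ is bounded, the iterates stay in a compact sublevel set of $R_\alpha$. In the third case, accumulation points therefore exist and are feasible, and $\delta_n\to0$ because $J_\alpha$ is bounded below. We then pass to a subsequence $w^n\to w$. In the first two cases, we use the constant sequence $w$, for which Proposition~\ref{prp:inner} holds with $\delta_n=0$.

Let $v\in\calF$ satisfy $R_\alpha(v)<\infty$ and $\|v-w\|_{L^1}<\Delta_k$. For large $n$, $v$ is feasible for $\TR(w^n,\Delta_k)$, so that $-\Psi_{w^n}(v)\le\pred(w^n,\Delta_k)$. Proposition~\ref{prp:inner} and the continuity of $\nabla F$ give
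\begin{gather}\label{eq:limit}
(\nabla F(w),w-v)+\eta\limsup_{n\to\infty}R_\alpha(w^n)-\eta R_\alpha(v)\le\frac{\omega(\Delta_k)\Delta_k}{1-\sigma}.
\end{gather}
We choose $v=w$ and let $k\to\infty$. Together with lower semicontinuity, this shows $R_\alpha(w^n)\to R_\alpha(w)$. Thus the convergence is strict, and the left hand side of \eqref{eq:limit} equals $-\Psi_w(v)$.

If $s \coloneqq \|v-w\|_{L^1}\in(0,\Delta_0)$, we choose $k$ with $s<\Delta_k\le2s$. Then \eqref{eq:limit} and $J_\alpha(v)-J_\alpha(w)\ge\Psi_w(v)-\omega(s)s$ imply \eqref{eq:critical}.

If the accepted radii have the limit inferior $\underline\Delta>\|v-w\|_{L^1}$, then $v$ is eventually feasible for the accepted subproblems. Hence $-\Psi_{w^n}(v)\le\delta_n/\sigma$, and $\Psi_w(v)\ge0$ in the limit.

The remaining assertions follow from Proposition~\ref{prp:stat}, since $C(\Omega)\subset L^\infty_\loc(\Omega)$.
\end{proof}

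\begin{remark}
Under \cite[Assumption 3.1]{am}, $\nabla F(w)$ always lies in $L^2(\Omega)$. In the range $\alpha>0.5$ treated there, we may take $p=2$. Locally finite perimeter and stationarity then hold without any further hypothesis.
\end{remark}

\section{A counterexample at the critical exponent}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $d\ge2$, $\alpha\in(0,1)$, and $W=\{0,1\}$. There are $g\in L^1(\Omega)\cap L^{1/\alpha}_\loc(\Omega)$ and $w=\chi_E\in\calF$ with the following properties.
\begin{enumerate}
\item For $F(v)=(g,v)$, $w$ is a global minimizer of \eqref{eq:p}, but $w\notin\BV_\loc(\Omega)$.
\item There is an $F$ that satisfies Assumption~\ref{ass} with $\nabla F(w)=g$ such that Algorithm~\ref{alg}, started at $w$, terminates at $w$, but $w$ is not stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
We calibrate the subgraph of a lacunary series by a foliation. Nonlocal calibrations are due to Cabr\'e \cite{cabre} and Pagliari \cite{pagliari}.

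\textbf{Step 1: The set.} We assume $0\in\Omega$ and write $x=(x',x_d)$. Choose $N_1\in\N$ such that $Q \coloneqq (-2\pi/N_1,2\pi/N_1)^d\Subset\Omega$. Let each $N_{k+1}$ be a positive multiple of $4N_k$, to be fixed in Step 4. The constants below do not depend on $k$ or on $N_2,N_3,\ldots$ We define
\[ b_k \coloneqq \frac{1}{\sqrt k\,N_k},\qquad \gamma_k(x') \coloneqq \sum_{j=1}^kb_j\sin(N_jx_1),\qquad \gamma \coloneqq \lim_{k\to\infty}\gamma_k. \]
Then $4b_{k+1}\le b_k$ and $|\gamma-\gamma_k|\le\frac43b_{k+1}$. Let $S \coloneqq \{x_d<\gamma(x')\}$, $S_k \coloneqq \{x_d<\gamma_k(x')\}$, and $E \coloneqq S\cap\Omega$.

Let $\phi \coloneqq \varphi e_1$, where $\varphi\in C_c^\infty(\Omega;[0,1])$ equals one near $\bar Q$, and let $m(t) \coloneqq \lambda(f_t(E)\symdiff E)$. We regard $\gamma$ as a function of $x_1$. For small $t>0$, $m(t)/t$ is at least a constant times the $L^1$-norm of $(\gamma-\gamma(\cdot-t))/t$ over a period. The squared $L^2$-norm of this function is a constant times
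\[ \sum_{j\ge1}\frac1j\Big(\frac{\sin(N_jt/2)}{N_jt/2}\Big)^2, \]
which tends to infinity as $t\searrow0$. For trigonometric series whose consecutive frequencies have ratio at least $4$, the $L^1$- and $L^2$-norms are equivalent \cite[Chapter V]{zygmund}. Hence
\begin{gather}\label{eq:m}
m(t)/t\to\infty \quad\text{as } t\searrow0.
\end{gather}
By Lemma~\ref{lem:maggi}, $w\notin\BV_\loc(\Omega)$.

\textbf{Step 2: The foliation.} Let $Z_0 \coloneqq \R^d$ and $Z_k \coloneqq \{|x_d-\gamma_k(x')|<4b_{k+1}\}$ for $k\ge1$. These sets decrease to the graph of $\gamma$. We fill $Z_0\setminus Z_1$ with the graphs of $\gamma_1\pm s$, $s\ge4b_2$. For $k\ge2$, we fill $Z_{k-1}\setminus Z_k$ with the graphs of
\begin{gather*}
\gamma_k\pm s \quad\text{for } 4b_{k+1}\le s\le2b_k,\\
(1-s)(\gamma_k\pm2b_k)+s(\gamma_{k-1}\pm4b_k) \quad\text{for } 0<s<1.
\end{gather*}
Together with the graph of $\gamma$, these leaves are strictly ordered and partition $\R^d$. Let $\zeta(x,y)$ be $1$, $0$, or $-1$ according to whether $y$ lies above, on, or below the leaf through $x$. Then $\zeta$ is antisymmetric.

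For $\varepsilon>0$, the kernel $K_\varepsilon(z) \coloneqq K(z)\chi_{\{|z'|>\varepsilon\}}$ is integrable. We set $H_\varepsilon(x) \coloneqq \int\zeta(x,y)K_\varepsilon(x-y)\dd y$. Suppose that the leaf through $x$ is the graph of $\xi$. Integrating in $y_d$ and symmetrizing gives
\[ H_\varepsilon(x)=-\int_{|z'|>\varepsilon}\sum_\pm\Phi\Big(\frac{\xi(x'\pm z')-\xi(x')}{|z'|}\Big)\frac{\dd z'}{|z'|^{d-1+\alpha}}, \]
where $\Phi(s) \coloneqq \int_0^s(1+\rho^2)^{-(d+\alpha)/2}\dd\rho$ is odd and $1$-Lipschitz. For $x\in Z_{k-1}\setminus Z_k$, the modulus of the integrand is therefore at most
\[ \frac{|\xi(x'+z')+\xi(x'-z')-2\xi(x')|}{|z'|^{d+\alpha}}\le\sum_{j\le k}b_j\frac{\min\{4,N_j^2|z'|^2\}}{|z'|^{d+\alpha}}. \]
The integral of the right hand side over $\R^{d-1}$ is $C\sum_{j\le k}j^{-1/2}N_j^\alpha\le Ck^{-1/2}N_k^\alpha$. Thus $H_\varepsilon$ converges a.e.\ to a function $H$. Since $\lambda(\Omega\cap Z_{k-1})\le Cb_k$,
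\begin{gather}\label{eq:H}
\int_\Omega\sup_\varepsilon|H_\varepsilon|^{1/\alpha}\dd x\le C\sum_{k\ge1}k^{-\frac12(1+\frac1\alpha)}\le C.
\end{gather}

\textbf{Step 3: Minimality.} Let $G\symdiff S\subset\Omega$. We have
\[ |\chi_G(x)-\chi_G(y)|\ge\zeta(x,y)(\chi_G(x)-\chi_G(y)), \]
with equality for $G=S$. We integrate against $K_\varepsilon$ over $\Omega_\sharp$, subtract the identity for $S$, use antisymmetry, and let $\varepsilon\searrow0$. By monotone convergence and \eqref{eq:H},
\begin{gather}\label{eq:cal}
P_\alpha(S;\Omega)\le P_\alpha(G;\Omega)-2(H,\chi_G-\chi_S).
\end{gather}
The choice $G=S\setminus\Omega$ shows that $P_\alpha(S;\Omega)<\infty$.

The function $q(x) \coloneqq \int_{S\setminus\Omega}K(x-y)\dd y$ is locally bounded in $\Omega$, and it is integrable because $P_\alpha(\Omega)<\infty$. Expanding the definitions gives
\[ P_\alpha(G;\Omega)=P_\alpha(G\cap\Omega)-4(q,\chi_G)+2(q,1). \]
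We set $g \coloneqq -\eta(1-\alpha)(2H+4q)$, which has the required integrability. For $\nabla F(w)=g$, we obtain
\begin{gather}\label{eq:psi}
\frac{\Psi_w(\chi_{G\cap\Omega})}{\eta(1-\alpha)}=P_\alpha(G;\Omega)-P_\alpha(S;\Omega)-2(H,\chi_G-\chi_S)\ge0.
\end{gather}
This proves the first assertion.

\textbf{Step 4: Choice of the frequencies.} We choose $t_k\to0$ and $N_{k+1}$ inductively such that
\begin{gather}\label{eq:tk}
|(H,\chi_{f_{t_k}(S)}-\chi_S)|\le Ct_k.
\end{gather}
Let $N_1,\ldots,N_k$ be given. Let $H^k$ be defined like $H$, but for the foliation by all vertical translates of the graph of $\gamma_k$. By the formula in Step 2, $H^k$ is bounded and continuous, and $H=H^k$ wherever $4b_{k+1}\le|x_d-\gamma_k(x')|\le2b_k$.

The $\gamma_k$ are uniformly H\"older continuous with exponent $\beta \coloneqq (1+\alpha)/2$, because $\sum_jb_jN_j^\beta\le C$. Therefore
\[ P_\alpha(S_k;\Omega)\le C\int_{\R^d}\min\{|z|^\beta,1\}K(z)\dd z\le C. \]
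Inequality \eqref{eq:cal} also holds for $S_k$ and $H^k$, by the same proof. We insert $G=f_t(S_k)$ and use Lemmas~\ref{lem:var} and \ref{lem:maggi}. It follows that $t\mapsto(H^k,\chi_{f_t(S_k)}-\chi_{S_k})$ has the derivative $L_\alpha(S_k,\phi)$ at zero, which is bounded independently of $k$. We can thus choose $t_k\in(0,1/k)$ so small that
\[ |(H^k,\chi_{f_{t_k}(S_k)}-\chi_{S_k})|\le Ct_k \quad\text{and}\quad t_k\|\nabla\gamma_k\|_{L^\infty}\le b_k. \]
If $x\in f_{t_k}(S)\symdiff S$, a horizontal segment of length at most $t_k$ joins $x$ to the graph of $\gamma$. Hence $|x_d-\gamma_k(x')|\le2b_k$, and $H(x)=H^k(x)$ unless $x\in Z_k$. Moreover, $S\symdiff S_k\subset Z_k$ and $\lambda(\Omega\cap Z_k)\le Cb_{k+1}$. By \eqref{eq:H} and H\"older's inequality,
\[ |(H,\chi_{f_{t_k}(S)}-\chi_S)-(H^k,\chi_{f_{t_k}(S_k)}-\chi_{S_k})|\le Cb_{k+1}^{1-\alpha}+C\|H^k\|_{L^\infty}b_{k+1}. \]
We choose $N_{k+1}$ so large that the right hand side is at most $t_k$. This proves \eqref{eq:tk}.

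\textbf{Step 5: Failure of stationarity.} By \eqref{eq:psi}, \eqref{eq:tk}, and Lemma~\ref{lem:var}, there is $C_1$ with $\Psi_w(f_{t_k}^\#w)\le C_1t_k$. The numbers $s_k \coloneqq m(t_k)$ satisfy $s_k\to0$, and $t_k/s_k\to0$ by \eqref{eq:m}. After passing to a subsequence, $0<s_{k+1}\le s_k/4$. We choose a non-decreasing $\psi\in C^1(\R)$ with $\psi(0)=\psi'(0)=0$ and $\psi'\ge2(C_1+1)t_k/s_k$ on $[s_k/2,s_k]$. Then $\psi(s_k)\ge(C_1+1)t_k$. We define
\[ F(v) \coloneqq (g,v)-\psi(\|v-w\|_{L^1}). \]
On $\calF$, the function $\|v-w\|_{L^1}=(1-2w,v-w)$ is affine in $v$. So Assumption~\ref{ass} holds with $\nabla F(v)=g-\psi'(\|v-w\|_{L^1})(1-2w)$, where $\omega$ is the modulus of continuity of $\psi'$ on $[0,\lambda(\Omega)]$.

We have $\nabla F(w)=g$, so \eqref{eq:psi} gives $\pred(w,\Delta_0)=0$, and the algorithm terminates at $w$. On the other hand,
\[ J_\alpha(f_{t_k}^\#w)-J_\alpha(w)=\Psi_w(f_{t_k}^\#w)-\psi(s_k)\le-t_k, \]
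so $w$ is not stationary.
\end{proof}

\section*{Conclusion}
The convergence theory for \eqref{eq:p} needs neither a restriction on the fractional exponent nor derivatives of $\nabla F(w)$. Limit points of the trust-region algorithm are always critical. Local integrability of the gradient with an exponent above $1/\alpha$ gives locally finite classical perimeter and, in turn, stationarity. Under Assumption~\ref{ass} and for $d\ge2$, this range of exponents is exact for both conclusions.

Two questions are not settled here. We bound the perimeter up to $\partial\Omega$ only if $\Omega$ is convex and $0\in W$. Moreover, the second part of Theorem~\ref{thm:sharp} uses a general modulus $\omega$. It does not rule out that stationarity alone persists for smaller $p$ under the Hessian bound of \cite{am}.

\end{document}
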